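\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Reg}{\overline{R}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The limits of kernel-based methods\\ for bandit convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Eldan and Lee solved the one-dimensional convex bandit problem by running exponential weights on kernel estimates of the losses. In dimension $n\ge2$ they added a focus region, restarts and an increasing learning rate. They suspected that no kernel has a globally controlled loss estimate, and they asked whether the additions are needed. We settle both points. First, we determine the least variance of a kernel with a given bias, up to logarithms in every fixed dimension. It follows that the best regret their basic analysis can certify is $T^{3/4-1/(4n)}$. Second, we show that without the additions their Gaussian kernel suffers regret $\tilde\Omega(T^{(n+1)/(n+2)}/\mathrm{poly}(n))$ on one fixed, noiseless convex function. This is the exponent of non-convex Lipschitz bandits. A similar bound holds for every kernel that gives substantial weight to its input and has a non-vacuous analysis. Third, we construct a kernel that gives its input a weight of only about $T^{-1/2}$. With it, the unmodified strategy has pseudo-regret $\tilde O(n^{3/2}\sqrt T)$, the best rate known for any algorithm.
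\end{abstract}

\section{Introduction}
Most bandit algorithms turn one observed value into an estimate of the whole loss function, and pass the estimate to a full-information method. For general convex losses this recipe long gave nothing better than the $T^{3/4}$ regret of \cite{Kle04,FKM05}. Bubeck, Eldan and Lee \cite{BEL} reached $\sqrt T$ by estimating a smoothed loss, with a smoothing kernel that adapts to the current exponential weights. In dimension one their algorithm is very short. In higher dimension it also discards the points outside a focus region, raises the learning rate when that region shrinks, and sometimes restarts.

Two questions about this contrast appear in \cite{BEL}. In Section 4.2 the authors state their belief that no high-dimensional kernel controls the loss estimate everywhere. In Section 1.4 they ask whether the focus region and the restarts are necessary, and suggest that their Gaussian kernel may work without them. We confirm the belief and refute the suggestion. We then show that a different kernel makes all three additions unnecessary. The results are stated in Section \ref{sec:results} and their ideas are explained in Section \ref{sec:ideas}. Earlier work and open problems are discussed in Sections \ref{sec:related} and \ref{sec:open}.

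\subsection{Kernels for bandit convex optimization}\label{sec:results}
Let $\cK\subset\R^n$ be a convex body and let $T\ge3$. In round $t\le T$ the player picks $x_t\in\cK$ while the adversary picks a convex function $\ell_t:\cK\to[0,1]$. The player sees only $\ell_t(x_t)$. We study the pseudo-regret
\[
\Reg=\E\sum_{t=1}^T\ell_t(x_t)-\inf_{x\in\cK}\E\sum_{t=1}^T\ell_t(x).
\]
We write $B$ for the Euclidean unit ball, $\ip pf=\int f\,dp$, and $c,C$ for positive universal constants. A measure and its density share a symbol.

A \emph{kernel} $K$ assigns to each $y\in\cK$ a probability measure $K\delta_y$ on $\cK$ with density $K(\cdot,y)$. Put $Kp=\int K\delta_y\,dp(y)$ and $K^*f(y)=\ip{K\delta_y}f$. The \emph{plain strategy} of \cite[Section 2]{BEL} starts from the uniform measure $p_1$. In round $t$ it chooses a kernel $K_t$, which may depend on the past, plays $x_t\sim q_t:=K_tp_t$, and sets
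\[
r_t(y)=\frac{K_t(x_t,y)}{q_t(x_t)},\qquad \tilde\ell_t=\ell_t(x_t)\,r_t,\qquad p_{t+1}\propto p_t\,e^{-\eta\tilde\ell_t}.
\]
For $\lambda\in(0,1]$ and $\rho>0$, call $K$ \emph{$(\lambda,\rho)$-admissible for $p$} if
\begin{equation}\label{eq:adm}
K^*f(y)\le(1-\lambda)\ip{Kp}f+\lambda f(y)+\lambda\rho
\end{equation}
for all $y\in\cK$ and all convex $f:\cK\to[0,1]$. Here $\lambda$ is the weight that the kernel gives to its input, and $\rho$ is its bias. The \emph{variance} of $K$ is
\[
V(p,K)=\int\!\!\int_{\{Kp>0\}}\frac{(K(x,y)-Kp(x))^2}{Kp(x)}\,dx\,dp(y).
\]
Suppose that every $p$ has a $(\lambda,\rho)$-admissible kernel of variance at most $V$. Then the argument of \cite[Theorem 2]{BEL} bounds $\Reg$, up to a factor $O(\sqrt{n\log T})$, by\footnote{In \cite{BEL}, $\lambda\rho$ is called $\epsilon$, $1+V$ is called $C$, and \eqref{eq:adm} is required of all $T$-Lipschitz convex functions. Our lower bounds use \eqref{eq:adm} only for $1$-Lipschitz functions, so they cover that formulation too.}
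\begin{equation}\label{eq:cert}
\mathcal B=\rho T+\frac{\sqrt{(1+V)T}}{\lambda}.
\end{equation}
In dimension one, $\lambda=1/2$ and $V=O(\log(1/\rho))$ are possible \cite[Section 3]{BEL}. Our first result gives the trade-off in all other dimensions.

\begin{theorem}\label{th:var}
Let $n\ge2$ and $0<\rho\le1/4$.
\begin{enumerate}
\item[(i)] For each $\lambda\in(0,1]$ there is a probability measure $p$ on $\cK=B$ such that every $(\lambda,\rho)$-admissible kernel satisfies
\[
V(p,K)\ge\frac{\lambda^2}6\max\Big(1,\frac{\lambda}{16\rho}\Big)^{n-1}.
\]
\item[(ii)] For $\lambda\le1/8$, every probability measure $p$ on every convex body has a $(\lambda,\rho)$-admissible kernel with
\[
V(p,K)\le\big(n\log(1/\rho)\big)^{Cn}\,\lambda^2\max\Big(1,\frac\lambda\rho\Big)^{n-1}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
On the ball in dimension $n\ge2$, every choice of kernels gives $\mathcal B\ge\frac14T^{\frac34-\frac1{4n}}$. For fixed $n$ this is attained up to logarithmic factors, on every convex body.
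\end{corollary}

The exponent is $5/8$ in the plane, and it tends to the exponent $3/4$ of \cite{Kle04,FKM05} as $n$ grows.

Corollary \ref{cor} concerns an analysis, and one could hope that the algorithm never meets a bad $p$. The next two theorems bound the regret itself. In both of them $\cK=B$ and every $\ell_t$ equals
\[
f_0(x)=\frac12+\frac{|x|}{16}.
\]
For the \emph{Gaussian kernel} of \cite{BEL}, $K_t\delta_y$ is the law of $(1-\lambda)Z+\lambda y$. Here $Z$ is Gaussian, with the mean of $p_t$ and with covariance $s^2\,\mathrm{Cov}(p_t)$. As in \cite{BEL}, if the draw falls outside $\cK$ then the estimate is zero and an arbitrary point is played.

\begin{theorem}\label{th:gauss}
Let $n\ge1$, $10\sqrt n\,\lambda\le s\le1/4$ and $0<\eta\le1$. On $f_0$, the plain strategy with the Gaussian kernel has
\[
\Reg\ge c\,\lambda\,T^{\frac{n+1}{n+2}}.
\]
\end{theorem}

The parameters of \cite{BEL} satisfy these hypotheses, with $\lambda\asymp n^{-8}\log^{-6}T$ and $s^2\asymp\lambda/(n\log T)$. The regret is then $\tilde\Omega(T^{2/3})$ on an interval, and $\tilde\Omega(T)$ in dimension $\lceil\log T\rceil$.

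For general kernels we use the expected \emph{mixability gap}
\[
\Gamma=\E\sum_{t=1}^T\gamma_t,\qquad\gamma_t=\ip{p_t}{\tilde\ell_t}+\frac1\eta\log\ip{p_t}{e^{-\eta\tilde\ell_t}}\ge0.
\]
The standard regret bound for exponential weights contains the term $\Gamma/\lambda$ (Lemma \ref{lem:ew}), and the variance is just one way to estimate it. The next theorem assumes only that this term is a little below the trivial bound $T$.

\begin{theorem}\label{th:gen}
Let $n\ge2$ and $\eta>0$. Run the plain strategy on $f_0$, with each $K_t$ being $(\lambda,\rho)$-admissible for $p_t$. If $\Gamma/\lambda\le T/128$, then
\[
\Reg\ge2^{-12}\lambda^{1+\frac1n}\,T^{1-\frac1n}-\lambda\rho T.
\]
\end{theorem}

The bound \eqref{eq:cert} favors a large $\lambda$. Theorem \ref{th:gen} shows that the standard analysis can give $\sqrt T$ regret only if $\lambda\le T^{-1/2+O(1/n)}$. Our last result shows that such a small $\lambda$ does work.

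\begin{theorem}\label{th:up}
Let $n\le T$, $L=\lceil\log T\rceil$ and $\lambda_0=L^{-4}(nT)^{-1/2}$. For every convex body and every $\lambda\in[\lambda_0,1]$ there is a map $p\mapsto K[p]$, with $K[p]$ being $(\lambda,3T^{-4})$-admissible for $p$, such that the plain strategy with $\eta=\lambda_0/\lambda$ satisfies, against every adversary,
\[
\max\big(\Reg,\ \Gamma/\lambda\big)\le C\big(n^{3/2}L^5\sqrt T+nL^4\lambda T\big).
\]
In particular, $\lambda=\lambda_0$ and $\eta=1$ give $\Reg\le Cn^{3/2}L^5\sqrt T$.
\end{theorem}

When $n\ge\log T$, the main term in Theorem \ref{th:gen} is of order $\lambda T$. The linear dependence on $\lambda T$ in Theorem \ref{th:up} is therefore correct, up to the factor $nL^4$.

\subsection{Contributions}\label{sec:ideas}

\subsubsection{Thin cones}
Suppose that the player is on average within distance $\delta\ll\lambda$ of the origin, and let $y$ be a distant point. Condition \eqref{eq:adm} for linear functions says that $K\delta_y$ moves by about $\lambda$ toward $y$. The same condition for the distance to the line $\R y$ says that it moves by only about $\delta$ sideways. So the movement takes place in a cone of angle $\delta/\lambda$. There are about $(\lambda/\delta)^{n-1}$ disjoint cones of this angle, and each must be explored separately. On a line there are only two, which explains why dimension one is special.

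\subsubsection{Unvisited points come back}
The estimate $\tilde\ell_t(y)$ is unbiased, but part of its mean comes from the rare rounds in which the player enters the cone of $y$. A player with small regret never enters most cones. Since $f_0\ge1/2$, the points of an unvisited cone are underestimated at a steady rate. They overtake the true minimizer, and $p_t$ cannot concentrate. The focus region of \cite{BEL} prevents this by deleting such points.

\subsubsection{Gluing and Dirichlet cores}
For $\eta\le1$, the factor $1+V$ in the analysis can be replaced by $V$. By Theorem \ref{th:var}, the cones stop mattering when $\lambda\approx\rho$. This points to the regime $\lambda\approx T^{-1/2}$, $\eta\approx1$.

To build kernels we split $p$ into logarithmically many pieces without outliers, treat each piece separately, and glue the results. For Theorem \ref{th:up} each piece uses a \emph{core} in the sense of \cite{BEL}, that is, a solution of $Z\overset{D}{=}(1-b)Z+bX$. We take the weight $b$ to be random, a possibility mentioned in \cite[Section 1.4]{BEL}. If $b$ has a Beta$(1,\theta)$ law, then $Z$ is a function of an infinitely divisible vector. This allows us to turn a weak smoothness estimate, obtained from entropy, into a bounded likelihood ratio outside an event of probability $O(1/T)$.

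\subsection{Related work}\label{sec:related}
The book \cite{Lat24} surveys the field and presents the kernel method in dimension one. The regret $\tilde O(n^{9.5}\sqrt T)$ of \cite{BEL} was improved to $\tilde O(n^{2.5}\sqrt T)$ in \cite{Lat20}, and recently to $\tilde O(n^{3/2}\sqrt T)$ by Bakhtiari, Jamieson, Lattimore and Ratliff \cite{BJLR26}. Rajaraman and Han \cite{RH26} proved a lower bound $\Omega(n^{4/3}\sqrt T)$; see \cite[Section 2.3]{HZ26} for later high-probability lower bounds. The efficient algorithm of \cite{FHLM24} still uses restarts against an adversary.

The rate in Theorem \ref{th:up} is thus due to \cite{BJLR26}. It is also known that bounds on the information ratio give versions of exponential weights without restarts, whose estimators solve a minimax problem \cite{LG21}. What Theorem \ref{th:up} adds is that the nonnegative kernel estimates of the plain strategy suffice, at essentially the largest $\lambda$ that Theorem \ref{th:gen} permits in high dimension.

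Our lower bounds concern a method, and are not minimax bounds. The closest results of this type treat other methods. Hu, Prashanth, Gy\"orgy and Szepesv\'ari \cite{HPGS16} prove limits for algorithms that use a biased gradient oracle. Bakhtiari, Lattimore and Szepesv\'ari \cite{BLS25} show that Thompson sampling succeeds in dimension one and can fail in high dimension, and they bound the information ratio from below. We know of no earlier lower bound for kernels. The exponent in Theorem \ref{th:gauss} is the minimax exponent for Lipschitz losses without convexity \cite{Kle04,KSU08}.

Several of our tools are borrowed. The radial kernel in Section \ref{sec:optvar} and the proof of Lemma \ref{lem:dom} come from \cite{BEL}. Greedy outlier removal follows \cite{DV04}. The fixed-point property of Dirichlet means \cite{FT89,Set94} and the diminishing entropy increments of independent sums \cite{KV83} are classical. Lemma \ref{lem:amp} resembles privacy amplification by shuffling \cite{EFM19}.

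\subsection{Open problems}\label{sec:open}
For constant $\lambda$ and fixed $n$, Theorem \ref{th:var}(ii) gives regret $\tilde O(T^{n/(n+1)})$, while Theorem \ref{th:gen} has exponent $(n-1)/n$. We do not know which is right. We also do not know how the Gaussian kernel behaves when $\lambda$ is near $T^{-1/2}$. Finally, Theorem \ref{th:up} bounds only the pseudo-regret, and its kernel is not efficiently computable as described. It would be interesting to remove either limitation while keeping the plain strategy.

\section{Kernelized exponential weights}
Let $m_t=-\eta^{-1}\log\ip{p_t}{e^{-\eta\tilde\ell_t}}$. Since $\ip{p_t}{r_t}=1$, we have $\gamma_t=\ell_t(x_t)-m_t$ and $0\le m_t\le1$. The update rule gives
\begin{equation}\label{eq:log}
\log\frac{p_{t+1}(y)}{p_1(y)}=\eta\sum_{i=1}^t\big(m_i-\tilde\ell_i(y)\big).
\end{equation}
Write $\E_t$ for the expectation over $x_t$, given the past and $\ell_t$. For every $g\ge0$,
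\begin{equation}\label{eq:unb}
\E_t\,g(x_t)r_t(y)=\int_{\{q_t>0\}}g(x)K_t(x,y)\,dx\le K_t^*g(y).
\end{equation}
The following is a variant of \cite[Theorem 2]{BEL} that needs no Lipschitz assumption.

\begin{lemma}\label{lem:ew}
If every $K_t$ is $(\lambda,\rho)$-admissible for $p_t$, then
\[
\Reg\le1+\rho T+\frac{n\log T}{\eta\lambda}+\frac\Gamma\lambda.
\]
Moreover $\E_t\gamma_t\le\frac\eta2(1+V(p_t,K_t))$. If $\eta\le1$, then also $\gamma_t\le\ip{p_t}{\psi(r_t-1)}$, where $\psi(z)=\min(\eta z^2,|z|)$.
\end{lemma}

\begin{proof}
Fix $x\in\cK$ and let $u$ be uniform on $(1-1/T)x+\cK/T$. Then $\ip u{\ell_t}\le\ell_t(x)+1/T$. Also $u\le T^np_1$, so Jensen's inequality gives $\ip u{\log(p_{T+1}/p_1)}\le n\log T$. Integrate \eqref{eq:log} against $u$, and use \eqref{eq:unb} and \eqref{eq:adm}:
\[
\E\sum_t\ip{q_t}{\ell_t}-\Gamma\le\frac{n\log T}\eta+\E\sum_t\Big((1-\lambda)\ip{q_t}{\ell_t}+\lambda\ell_t(x)+\frac\lambda T+\lambda\rho\Big).
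\]
Rearranging proves the first claim. The second follows from $\log z\le z-1$, from $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and from $\E_t\ip{p_t}{r_t^2}=1+V(p_t,K_t)$. For the third, put $z=\eta\ell_t(x_t)(r_t-1)$. Then $z\ge-1$ and $\ip{p_t}z=0$, so
\[
\eta\gamma_t=\log\ip{p_t}{e^{-z}}\le\ip{p_t}{e^{-z}-1+z}\le\ip{p_t}{\min(z^2,|z|)}.\qedhere
\]
\end{proof}

\section{The lower bound on the variance}
In this section $\cK=B$ and $n\ge2$. For a unit vector $u$ and a number $M\ge1$, define
\[
\phi_u(x)=u\cdot x-M\,|x-(u\cdot x)u|.
\]
This function is positive on a cone around $u$.

\begin{lemma}\label{lem:cone}
Let $K$ be $(\lambda,\rho)$-admissible for $p$. Put $\delta=\ip{Kp}{|\cdot|}$ and $\epsilon=\lambda\rho$.
\begin{enumerate}
\item[(a)] For $y\ne0$ and $u=y/|y|$, we have $K^*\phi_u(y)\ge\lambda|y|-(\delta+2\epsilon)-M(\delta+\epsilon)$.
\item[(b)] We have $\lambda\ip p{|\cdot|}\le2(\delta+\epsilon)$ and $\delta\le\ip p{|\cdot|}+\rho$.
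\item[(c)] For fixed $x$ and a uniform unit vector $u$, we have $\P(\phi_u(x)>0)\le\frac12M^{1-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:adm} to $(1-u\cdot x)/2$ and to $|x-(u\cdot x)u|$. This gives
\[
\int u\cdot x\,K(x,y)\,dx\ge\lambda|y|-\delta-2\epsilon,\qquad\int|x-(u\cdot x)u|\,K(x,y)\,dx\le\delta+\epsilon,
\]
and (a) follows. For the first part of (b), bound $u\cdot x$ by $|x|$ in the left inequality and integrate against $p$. For the second part, integrate \eqref{eq:adm} for $f=|\cdot|$ against $p$.

If $\phi_u(x)>0$, the angle between $u$ and $x$ is acute and its sine is at most $1/M$. This has probability $I(1/M)/(2I(1))$, where $I(a)=\int_0^at^{n-2}(1-t^2)^{-1/2}dt$. Rescaling $t$ shows that $I(a)\le a^{n-1}I(1)$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}(i)]
Write $q=Kp$ and $\chi(y)=\int(K(x,y)-q(x))^2/q(x)\,dx$, so that $V(p,K)=\ip p\chi$. For $p$-almost every $y$, the measure $K\delta_y$ vanishes on $\{q=0\}$. For such $y$ and bounded $g$, Cauchy--Schwarz gives
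\begin{equation}\label{eq:cs}
\big(K^*g(y)-\ip qg\big)^2\le\chi(y)\,\ip q{g^2}.
\end{equation}

Suppose first that $M:=\lambda/(16\rho)\ge1$. Take $p=(1-\rho)\delta_0+\rho\sigma$, where $\sigma$ is uniform on the unit sphere. Lemma \ref{lem:cone}(b) gives $\delta\le2\rho$. Let $g_u=\max(\phi_u,0)$. By Lemma \ref{lem:cone}(a) and $g_u\le|\cdot|$,
\[
K^*g_u(u)-\ip q{g_u}\ge\lambda-4\rho-3M\rho-2\rho\ge\lambda-9M\rho=\frac{7\lambda}{16}.
\]
By Lemma \ref{lem:cone}(c), $\int\ip q{g_u^2}\,d\sigma(u)\le\frac12\delta M^{1-n}\le\rho M^{1-n}$. Now \eqref{eq:cs} and Jensen's inequality yield
\[
V(p,K)\ge\rho\int\frac{(7\lambda/16)^2}{\ip q{g_u^2}}\,d\sigma(u)\ge\frac{\lambda^2}6M^{n-1}.
\]

If $\lambda<16\rho$, take $p$ uniform on $\{e_1,-e_1\}$ and $g(x)=x_1$. Put $\mu=\ip qg$ and $D=K^*g(e_1)-\mu=\mu-K^*g(-e_1)$. Condition \eqref{eq:adm} at the two points gives $D\ge\lambda(1-\mu-2\rho)$ and $D\ge\lambda(1+\mu-2\rho)$. Hence $D\ge\lambda/2$, and \eqref{eq:cs} gives $V(p,K)\ge\lambda^2/4$.
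\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\rho>1/4$ then $\mathcal B\ge T/4$. Otherwise, use $\rho\le\mathcal B/T$ and $\lambda\ge\sqrt T/\mathcal B$ in Theorem \ref{th:var}(i):
\[
\mathcal B^2\ge\frac{TV}{\lambda^2}\ge\frac T6\Big(\frac{T^{3/2}}{16\mathcal B^2}\Big)^{n-1}.
\]
Thus $(4\mathcal B)^{2n}\ge T^{(3n-1)/2}$. For the converse, apply Theorem \ref{th:var}(ii), proved in Section \ref{sec:optvar}, with $\lambda=\frac18T^{-\frac14+\frac1{4n}}$ and $\rho=\frac14T^{-\frac14-\frac1{4n}}$. Then $V$ is polylogarithmic in $T$.
\end{proof}

\section{The lower bounds on the regret}
In this section $\cK=B$ and $\ell_t=f_0$. For the Gaussian kernel, $x_t$ denotes the draw from $q_t$, and we set $f_0=0$ outside $B$. The formula $\tilde\ell_t=f_0(x_t)r_t$ then holds in all cases.

\subsection{Unvisited points}
Let $Y$ be uniform on the shell $\mathcal S=\{1/2\le|y|\le1\}$ and independent of the game. Note that $p_1(\mathcal S)\ge1/2$. Suppose that sets $\Omega_t(y)\subset\R^n$ are chosen before $x_t$ is drawn, and define
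\[
\beta=\P\big(x_t\in\Omega_t(Y)\text{ for some }t\le T\big),\qquad b_t=\int_{\R^n\setminus\Omega_t(Y)}f_0(x)K_t(x,Y)\,dx.
\]

\begin{lemma}\label{lem:back}
Suppose that $\beta\le1/32$, and that $\sum_{i\le t}(\E m_i-\E b_i-\beta)\ge0$ for all $t\in[T/2,T]$. Then $\frac1T\sum_{t=1}^T\E\ip{p_t}{|\cdot|}\ge1/13$.
\end{lemma}

\begin{proof}
Let $F$ be the event that $x_i\notin\Omega_i(Y)$ for all $i\le T$. Since $m_i\le1$, we have $\E[\mathbf 1_Fm_i]\ge\E m_i-\beta$. Since $\tilde\ell_i\ge0$, inequality \eqref{eq:unb} gives
\[
\E[\mathbf 1_F\tilde\ell_i(Y)]\le\E[\mathbf 1\{x_i\notin\Omega_i(Y)\}\tilde\ell_i(Y)]\le\E b_i.
\]
For $t\in[T/2,T]$, the hypothesis, \eqref{eq:log} and $\log z\le z-1$ therefore give
\[
0\le\E\Big[\mathbf 1_F\log\frac{p_{t+1}(Y)}{p_1(Y)}\Big]\le\frac{\E\,p_{t+1}(\mathcal S)}{p_1(\mathcal S)}-(1-\beta).
\]
So $\E\,p_{t+1}(\mathcal S)\ge31/64$ and $\E\ip{p_{t+1}}{|\cdot|}\ge31/128$. This covers $\lfloor T/2\rfloor\ge T/3$ of the rounds.
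\end{proof}

\subsection{Admissible kernels}
\begin{proof}[Proof of Theorem \ref{th:gen}]
Put $\epsilon=\lambda\rho$, $M=(T/\lambda)^{1/n}$, $\delta_t=\ip{q_t}{|\cdot|}$ and $d=\epsilon+\frac1T\sum_t\E\delta_t$. Since $dT=16\Reg+\epsilon T$, it suffices to show that $d>\lambda/(256M)$. Suppose not.

Take $\Omega_t(y)=\{x:\phi_u(x)\ge\lambda/4\}$, where $u=y/|y|$. Every point of this set has norm at least $\lambda/4$. The direction of $Y$ is uniform and independent of $x_t$. So Markov's inequality and Lemma \ref{lem:cone}(c) give
\[
\beta\le\sum_t\frac{4\E\delta_t}\lambda M^{1-n}\le\frac{TM^{-n}}{64}=\frac\lambda{64}.
\]
On $B$ we have $\phi_u\le\lambda/4+\mathbf 1_{\Omega_t(y)}$. For $y\in\mathcal S$, Lemma \ref{lem:cone}(a) thus shows that $K_t\delta_y$ gives $\Omega_t(y)$ mass at least $\lambda/4-3M(\delta_t+\epsilon)$. By \eqref{eq:adm}, the mean of $|x|$ under $K_t\delta_y$ is at most $\lambda+\delta_t+\epsilon$. Hence
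\[
b_t\le\frac12\Big(1-\frac\lambda4+3M(\delta_t+\epsilon)\Big)+\frac{\lambda+\delta_t+\epsilon}{16}\le\frac12-\frac\lambda{16}+2M(\delta_t+\epsilon).
\]
On the other hand $m_t\ge1/2-\gamma_t$. For $t\ge T/2$ we obtain
\[
\sum_{i\le t}(\E m_i-\E b_i-\beta)\ge\frac{3\lambda t}{64}-\Gamma-2MdT\ge\frac{3\lambda T}{128}-\frac{\lambda T}{128}-\frac{\lambda T}{128}>0.
\]
Lemmas \ref{lem:back} and \ref{lem:cone}(b) now give $d\ge\lambda/26$, a contradiction.
\end{proof}

\subsection{The Gaussian kernel}
The Gaussian kernel need not be admissible when $p_t$ is far from log-concave, so we treat it directly. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $p_t$. In this subsection put $v_t=\sqrt{\mathrm{tr}\,\Sigma_t}$ and $\delta_t=|\mu_t|+sv_t$.

\begin{lemma}\label{lem:gauss}
Under the hypotheses of Theorem \ref{th:gauss}, we have $\E_tm_t\ge1/16$ and $\E_t\big[|x_t|\mathbf 1\{x_t\in B\}\big]\ge c\delta_t$.
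\end{lemma}

\begin{proof}
We drop the index $t$. The draw is $x=(1-\lambda)(\mu+\zeta)+\lambda X$, where $\zeta\sim N(0,s^2\Sigma)$ and $X\sim p$ are independent. With probability at least $1/2-s^2\ge7/16$ we have both $\mu\cdot\zeta\le0$ and $|\zeta|\le v$. In that case $|\mu+\zeta|^2\le|\mu|^2+v^2=\E|X|^2\le1$. Hence $q(B)\ge7/16$.

For $z\ge0$ and $\eta\le1$ we have $(1-e^{-\eta z})/\eta\ge1-e^{-z}\ge\frac12\min(z,1)$. Since $f_0\ge1/2$ on $B$,
\[
m\ge\frac{1-\ip p{e^{-\eta\tilde\ell}}}\eta\ge\frac14\mathbf 1\{x\in B\}\,\ip p{\min(r,1)}.
\]
Taking the expectation gives $\E_tm\ge\frac14\big(q(B)-\int\tv(K\delta_y,q)\,dp(y)\big)$. By Pinsker's inequality,
\[
\tv(K\delta_y,K\delta_{y'})\le\frac{\lambda\,|\Sigma^{-1/2}(y-y')|}{2(1-\lambda)s}.
\]
For independent $y,y'\sim p$, the mean of the right side is at most $\lambda\sqrt{2n}/(2(1-\lambda)s)\le1/8$. By convexity of $\tv$, the first claim follows.

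For the second claim, note that $\E e^{-a|\zeta|^2}=\det(I+2as^2\Sigma)^{-1/2}\le(2as^2v^2)^{-1/2}$. With $a=128/(sv)^2$, Markov's inequality gives $\P(|\zeta|\le sv/16)\le\sqrt e/16<1/8$. By Anderson's inequality, conditionally on $X$, we get $\P(|x|\le sv/17)\le1/8$; here we used $\lambda\le1/40$. Also $\E|x-\mu|^2\le2s^2v^2$, so $\P(|x-\mu|>4sv)\le1/8$. With probability at least $3/16$ we therefore have $x\in B$ and $\delta\le|x|+5sv\le86|x|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Put $\alpha=\frac1{16}T^{-1/(n+2)}$ and $d=\frac1T\sum_t\E\delta_t$. Lemma \ref{lem:gauss} gives $\Reg\ge cdT$, so it suffices to show that $d>\alpha\lambda/64$. Suppose not.

If $\delta_t\le\alpha\lambda$, let $\Omega_t(y)$ be the ball of radius $\alpha\lambda$ around $\lambda y$. Otherwise let it be empty. In both cases $b_t\le\delta_t/(\alpha\lambda)$. In the first case this is Markov's inequality for $|\mu_t+\zeta|$, and in the second it follows from $b_t\le1$.

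If $x_t\in\Omega_t(Y)$, then $\delta_t\le\alpha\lambda$, $|x_t|\ge\lambda/4$ and $|Y-x_t/\lambda|\le\alpha$. Since $\E_t|x_t|^2\le2\delta_t^2$, the first two conditions hold together with probability at most $32\alpha^2$. Given the game, the third has probability at most $2\alpha^n$. Thus $\beta\le64T\alpha^{n+2}\le1/64$. For $t\ge T/2$ we obtain
\[
\sum_{i\le t}(\E m_i-\E b_i-\beta)\ge\frac{3t}{64}-\frac{dT}{\alpha\lambda}\ge\frac{3T}{128}-\frac T{64}>0.
\]
Finally $\delta_t\ge\lambda(|\mu_t|+v_t)\ge\lambda\ip{p_t}{|\cdot|}$. So Lemma \ref{lem:back} gives $d\ge\lambda/13$, a contradiction.
\end{proof}

\section{Construction of the kernels}

\subsection{Discretization and gluing}\label{sec:glue}
Theorems \ref{th:var}(ii) and \ref{th:up} are affinely invariant. By John's theorem we may assume that $B\subset\cK\subset nB$. Fix $\rho\le1/4$ and put $\cK'=(1-\rho)\cK$. Since $\cK'+\rho B\subset\cK$, every convex $f:\cK\to[0,1]$ is $(1/\rho)$-Lipschitz on $\cK'$.

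Let $\cN\subset\cK'$ be a finite $\rho^2$-net, and let $\pi(y)$ be a point of $\cN$ nearest to $(1-\rho)y$. Then $f(\pi(y))\le f(y)+2\rho$. A kernel $K$ for the image of $p$ under $\pi$ yields the kernel $y\mapsto K\delta_{\pi(y)}$ for $p$. This changes neither $Kp$ nor the variance, and it adds at most $2\rho$ to the bias. We may therefore assume that $p$ is supported on $\cN$, and check \eqref{eq:adm} only for $y\in\cN$. We say that a kernel is admissible \emph{on $A$} if \eqref{eq:adm} holds for $y\in A$.

Let $A_0,\dots,A_J$ be disjoint sets, and let $p=\sum_jw_jp_j$ with $p_j$ a probability measure on $A_j$. Given kernels $K_j$ defined on $A_j$ and numbers $a_j\in(0,1]$, put $q_j=K_jp_j$ and $q=\sum_jw_jq_j$. Define
\begin{equation}\label{eq:glue}
K\delta_y=(1-\lambda)q+\lambda q_j+\frac\lambda{a_j}(K_j\delta_y-q_j)\qquad(y\in A_j).
\end{equation}

\begin{lemma}\label{lem:glue}
Suppose that $\lambda/a_j\le(1-\lambda)w_j+\lambda$ for all $j$. Then $K$ is a kernel, $Kp=q$, and
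\[
V(p,K)\le\lambda^2\sum_j\frac{1+V(p_j,K_j)}{a_j^2}.
\]
If in addition each $K_j$ is $(a_j,\rho)$-admissible for $p_j$ on $A_j$, then $K$ is $(\lambda,\rho)$-admissible for $p$ on $\bigcup_jA_j$.
\end{lemma}

\begin{proof}
The measure \eqref{eq:glue} has mass one, and it is nonnegative because $q\ge w_jq_j$. Its last term has mean zero under $p_j$. This gives $Kp=q$, and also, pointwise in $x$,
\[
\int(K(x,y)-q)^2\,dp_j(y)=\lambda^2(q_j-q)^2+\frac{\lambda^2}{a_j^2}\int(K_j(x,y)-q_j)^2\,dp_j(y).
\]
Multiply by $w_j/q$ and integrate in $x$. Since $q\ge w_jq_j$, the two terms contribute at most $\lambda^2$ and $\lambda^2V(p_j,K_j)/a_j^2$. Summing over $j$ gives the variance bound. If $K_j$ is admissible, the last term of \eqref{eq:glue} integrates $f$ to at most $\lambda(f(y)-\ip{q_j}f+\rho)$, and \eqref{eq:adm} follows.
\end{proof}

We obtain the pieces by \emph{peeling with a threshold $w$}. As long as the unassigned points have mass greater than $w$, let $S$ be the set of those with positive mass. Take as the next piece a set $A\subset S$ with $p(A)\ge p(S)/2$, by a rule given below. This produces $J\le1+\max(0,\log_2(1/w))$ pieces $A_1,\dots,A_J$, each of mass at least $w/2$. The remainder $A_0$ has mass at most $w$.

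From now on we write $\tilde y=(1,y)\in\R^{n+1}$, and $U$ denotes a uniform point of $B$.

\subsection{A kernel with optimal variance}\label{sec:optvar}
\begin{proof}[Proof of Theorem \ref{th:var}(ii)]
\emph{Step 1: the pieces.} Peel with threshold $\rho$, using the following rule. Given $S$, put $\nu_y=p(y)/p(S)$ and $M_A=\rho^2I+\sum_{y\in A}\nu_y\tilde y\tilde y^\top$. The function $H(A)=\log\det M_A$ varies by at most $D=(n+1)\log(1+(1+n^2)/\rho^2)$. For $y\in A$,
\[
H(A)-H(A\setminus\{y\})=-\log(1-\nu_y\,\tilde y^\top M_A^{-1}\tilde y)\ge\nu_y\,\tilde y^\top M_A^{-1}\tilde y.
\]
Lemma \ref{lem:greedy} with $\kappa=2D$ gives a set $A$ with $\nu(A)\ge1/2$ and $\tilde y^\top M_A^{-1}\tilde y\le2D$ for all $y\in A$. Let $X\sim p(\cdot\mid A)$ have mean $\mu$, and let $u$ be a unit vector. Cauchy--Schwarz with the vector $(-u\cdot\mu,u)$ gives
\begin{equation}\label{eq:round}
(u\cdot(y-\mu))^2\le2D\big(\rho^2(1+n^2)+\mathrm{Var}(u\cdot X)\big)\qquad(y\in A).
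\end{equation}

Let $A_0=\cK\setminus\bigcup_{j\ge1}A_j$. Let $\upsilon$ be the law of $U$, and put $\bar p=(1-\rho)p+\rho\upsilon$. Decompose $\bar p=\sum_jw_jp_j$ along $A_0,\dots,A_J$. Every $w_j$ is at least $\rho/4$, and $p_0\ge\upsilon/2$.

Write $y'=(1-\rho)y+\rho U$. For $X\sim p_j$, let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $X'$, so that $\Sigma_j=(1-\rho)^2\mathrm{Cov}(p_j)+\rho^2I/(n+2)$. With $R^2=Cn^3D$, every $y\in A_j$ satisfies
\[
y'\in\cE_j:=\mu_j+R\,\Sigma_j^{1/2}B.
\]
For $j\ge1$ this follows from \eqref{eq:round}. For $j=0$ it follows from $\mathrm{Cov}(p_0)\succeq I/(2n+4)$ and $\cK\subset nB$.

\emph{Step 2: a kernel on each piece.} Put $b=\min(1/2,\rho/(64\lambda))$. Let $Z_j$ be uniform on $\mu_j+(8R)^{-1}\Sigma_j^{1/2}B$, and let $K_j\delta_y$ be the law of $bZ_j+(1-b)y'$. Work in coordinates in which $X'$ is isotropic, so that $|Z_j|/(1-b)\le1/(4R)$. By Lemma \ref{lem:dom} and Jensen's inequality, $Z_j\in\cK$ and every convex $f$ satisfies
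\[
\E f(Z_j)\le\E f((1-b)X')\le\E f(bZ_j+(1-b)X')=\ip{K_jp_j}f.
\]
Since $f(y')\le f(y)+\rho$, the kernel $K_j$ is $(1-b,\rho)$-admissible for $p_j$ on $A_j$. We have $4\lambda b/(1-b)\le\rho/8\le(1-4\lambda)w_j$. So Lemma \ref{lem:glue}, with $4\lambda$ in place of $\lambda$ and with $a_j=1-b$, gives a kernel $K$ that is $(4\lambda,\rho)$-admissible for $\bar p$.

\emph{Step 3: saving one dimension.} Let $o$ be the mean of $K\bar p$, and let $Q\delta_x$ be uniform on the segment $[o,x]$. Put $\bar q=QK\bar p$, which also has mean $o$. If $f:\cK\to[0,1]$ is convex, then so is $Q^*f$, and
\[
Q^*f(y)\le\tfrac12(f(y)+f(o))\le\tfrac12(f(y)+\ip{\bar q}f).
\]
Applying the admissibility of $K$ to $Q^*f$ shows that $QK$ is $(2\lambda,2\rho)$-admissible for $\bar p$.

We next bound the variance of $QK_j$. Put $\varepsilon=b/(8R^2)$. Each $K_j\delta_y$ is a mixture of uniform densities $k$ on translates of $\varepsilon\cE_j$ that lie in $\cE_j$. For a direction $\omega$ whose ray from $o$ meets $\cE_j$, let $t_\omega=\max\{t:o+t\omega\in\cE_j\}$. Let $d_\omega$ be the length of the longest chord of $\cE_j$ parallel to $\omega$. Since $n\ge2$,
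\[
Qk(o+r\omega)=r^{1-n}\int_r^\infty t^{n-2}k(o+t\omega)\,dt\le\frac{r^{1-n}\,t_\omega^{n-2}\,\varepsilon d_\omega}{\varepsilon^n\,\mathrm{Vol}(\cE_j)}\,\mathbf 1\{r\le t_\omega\}.
\]
In the other directions $Qk$ vanishes. The right side does not depend on $k$; call it $\Phi(o+r\omega)$. From $QK_j(x,y)^2\le\Phi(x)\,QK_j(x,y)$ and polar coordinates we get
\[
1+V(p_j,QK_j)\le\int\Phi=\frac{\varepsilon^{1-n}}{\mathrm{Vol}(\cE_j)}\int t_\omega^{n-1}d_\omega\,d\omega\le3^n\varepsilon^{1-n}.
\]
The last step holds because the points $o+t\omega$ with $t_\omega\le t\le t_\omega+d_\omega$ lie in $\cE_j+\cE_j-\cE_j$, a translate of $3\cE_j$. By linearity, $QK$ is obtained by gluing the kernels $QK_j$. Lemma \ref{lem:glue} therefore gives
\begin{equation}\label{eq:vbar}
V(\bar p,QK)\le64\lambda^2(J+1)\,3^n\,(8R^2/b)^{n-1}.
\end{equation}

\emph{Step 4: back to $p$.} Define $\widehat K\delta_y=\frac12(QK\delta_y+\bar q)$. This kernel is $(\lambda,2\rho)$-admissible for $\bar p$, and $\widehat K\bar p=\bar q$. In particular $\ip{\widehat K\upsilon}f\le\ip{\bar q}f+\frac32\lambda$. Since $\bar q=(1-\rho)\widehat Kp+\rho\widehat K\upsilon$, it follows that $\ip{\bar q}f\le\ip{\widehat Kp}f+2\lambda\rho$. So $\widehat K$ is $(\lambda,4\rho)$-admissible for $p$.

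A variance is at most the second moment about any point. Using $\widehat Kp\ge\bar q/2$ and $p\le2\bar p$, we get
\[
V(p,\widehat K)\le2\iint\frac{(\widehat K(x,y)-\bar q(x))^2}{\bar q(x)}\,dx\,dp(y)\le V(\bar p,QK).
\]
After discretization the bias is $6\rho$. Replacing $\rho$ by $\rho/6$ in \eqref{eq:vbar} completes the proof.
\end{proof}

\subsection{The Dirichlet core}\label{sec:dir}
We now turn to Theorem \ref{th:up}, where the dependence on $n$ matters. Take $\rho=T^{-4}$ in Section \ref{sec:glue}. The next lemma provides both the peeling rule and the kernel on each piece.

\begin{lemma}\label{lem:dir}
There is a number $\Theta\le CnL^4$ with the following property. Let $S\subset\cN$ be a nonempty set of points of positive mass. Then there are a set $A\subset S$ with $p(A)\ge p(S)/2$, a number $a\in[1/\Theta,1]$ and a kernel $K_A$ on $A$ such that, with $p_A=p(\cdot\mid A)$ and $q_A=K_Ap_A$:
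\begin{enumerate}
\item[(a)] $K_A$ is $(a,\rho)$-admissible for $p_A$ on $A$;
\item[(b)] $\int(K_A(x,y)-4q_A(x))_+\,dx\le2/T$ for every $y\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large universal constant $C_1$, set
\[
k=8L,\qquad\kappa=(48L)^{-2},\qquad\tau=\frac{\rho^2}{12nk},\qquad\theta_0=C_1nL^3,\qquad\Theta=k\theta_0+1.
\]
Put $\nu_y=\theta_0\,p(y)/p(S)$. Let $G_y$, for $y\in S$, be Gamma variables of shape $\nu_y$ and scale one. Let $\xi$ be a standard exponential variable, and let $N$ be uniform on the truncated cone $\{t\tilde x:0\le t\le\tau,\ x\in\cK'\}$. Take all of these independent. For $A\subset S$ define
\[
X_A=N+\sum_{y\in A}G_y\,\tilde y\in\R^{n+1}.
\]

\emph{Choice of $A$.} Let $h$ denote differential entropy. Adding an independent summand does not decrease it, so
\[
h(X_A)\ge h(N)=\log\frac{\tau^{n+1}\mathrm{Vol}(\cK')}{n+1}\ge-CnL.
\]
Comparison with a Gaussian gives $h(X_S)\le\frac{n+1}2\log(2\pi e\,\E|X_S|^2)\le Cn\log(n\theta_0)$. For large $C_1$ we therefore have $h(X_S)-h(X_A)\le\kappa\theta_0/2$ for all $A$. Lemma \ref{lem:greedy} gives a set $A$ with $\nu(A)\ge\theta_0/2$ and
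\begin{equation}\label{eq:ent}
h(X_A)-h(X_{A\setminus\{y\}})\le\kappa\nu_y\qquad(y\in A).
\end{equation}

\emph{The kernel.} Let $W$ be a sum of $k$ independent copies of $X_A$. For $t>0$ and $v\in\R^n$ put $\Pi(t,v)=v/t$. Define
\begin{equation}\label{eq:dir}
K_A\delta_y=\text{the law of }\Pi(W+\xi\tilde y).
\end{equation}
This law is supported on $\cK'$. It has a density because $W$ does.

\emph{Proof of (a).} Let $W^\circ$ be $W$ with its $k$ copies of $N$ removed. Its first coordinate $G$ is a Gamma variable of shape $\theta=k\nu(A)\ge2$. Put $a=1/(\theta+1)$. The point $Z=\Pi(W^\circ)$ is independent of $G$. It equals $\sum_{x\in A}D_x\,x$, where $D$ is Dirichlet with parameters $(\theta p_A(x))_{x\in A}$. We have
\[
Z_y:=\Pi(W^\circ+\xi\tilde y)=\frac G{G+\xi}Z+\frac\xi{G+\xi}y,\qquad\E\frac\xi{G+\xi}=a.
\]
Hence $\E f(Z_y)\le(1-a)\E f(Z)+af(y)$ for every convex $f:\cK\to[0,1]$.

The weights of $Z_y$ are also Dirichlet, with the parameter at $y$ increased by one. Their density with respect to the law of $D$ is $D_y/p_A(y)$, and the average of this density over $y\sim p_A$ is one. So $\sum_yp_A(y)\,\E f(Z_y)=\E f(Z)$.

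Restoring the copies of $N$ moves $Z_y$ by at most $2nk\tau/G$. Since $\E[1/G]=1/(\theta-1)\le3a$, we get $|K_A^*f(y)-\E f(Z_y)|\le6nk\tau a/\rho=a\rho/2$. Using this once at $y$ and once on average over $p_A$ proves (a).

\emph{Proof of (b).} Fix $y\in A$. Let $(g_t)_{t\ge0}$ be an independent Gamma process, and put $F(t)=h(X_{A\setminus\{y\}}+g_t\tilde y)$. The increment $F(t+u)-F(t)$ is the mutual information between $g_{t+u}-g_t$ and $X_{A\setminus\{y\}}+g_{t+u}\tilde y$. It is nonnegative, and by data processing it is nonincreasing in $t$. Thus $F$ is monotone and midpoint concave, hence concave. By \eqref{eq:ent},
\[
I(\xi;X_A+\xi\tilde y)=F(\nu_y+1)-F(\nu_y)\le\frac{F(\nu_y)-F(0)}{\nu_y}\le\kappa.
\]
Let $\Delta(u)$ be the total variation distance between the laws of $X_A+u\tilde y$ and $X_A+\xi\tilde y$. Pinsker's inequality gives $\int_0^\infty\Delta(u)e^{-u}du\le\sqrt{\kappa/2}$. For all $t,u\ge0$, translation invariance gives $\tv(X_A,X_A+t\tilde y)\le\Delta(u)+\Delta(u+t)$. Integrating against $e^{-u}du$, we find that for $t\in[0,1]$,
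\[
\tv(X_A,X_A+t\tilde y)\le(1+e)\sqrt{\kappa/2}\le3\sqrt\kappa.
\]
This holds for every $y\in A$. By the triangle inequality, for $y,z\in A$ and $t\in[0,L]$,
\[
\tv\big(X_A,X_A+t(\tilde y-\tilde z)\big)\le6L\sqrt\kappa=\tfrac18.
\]
Lemma \ref{lem:amp} now gives $\P(W+t\tilde y\in\Omega)\le4\P(W+t\tilde z\in\Omega)+e^{-L}$ for every Borel set $\Omega$. Integrate over $t=\xi$, use $\P(\xi>L)=e^{-L}$, and average over $z\sim p_A$. For every Borel set $\Omega\subset\R^n$ we obtain $K_A\delta_y(\Omega)\le4q_A(\Omega)+2/T$. This is (b).
\end{proof}

\subsection{Final analysis}
\begin{proof}[Proof of Theorem \ref{th:up}]
Peel with threshold $2\lambda\Theta$, using Lemma \ref{lem:dir} to choose $A_j$, $a_j$ and $K_j$. Then $J\le CL$, $w_0\le2\lambda\Theta$, and $w_j\ge\lambda\Theta\ge\lambda/a_j$ for $j\ge1$. On the remainder $A_0$ take $a_0=1$, and let $K_0\delta_y$ be the law of $(1-\rho)y+\rho U$. This kernel is $(1,\rho)$-admissible. The measure $q_0$ cancels in \eqref{eq:glue}, so the case $w_0=0$ causes no difficulty.

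Since $w_j\le(1-\lambda)w_j+\lambda$, Lemma \ref{lem:glue} applies. Let $K=K[p]$ be the glued kernel. After discretization it is $(\lambda,3\rho)$-admissible.

It remains to bound the mixability gap. Let $r(y)=K(x,y)/q(x)$ with $x\sim q$. For $y\in A_0$ we have $K\delta_y-q=\lambda(K_0\delta_y-q)$, and so $\E\psi(r(y)-1)\le2\lambda$. For $y\in A_j$ with $j\ge1$, write $r(y)-1=z_1+z_2$, where
\[
z_2=\frac\lambda{a_j}\cdot\frac{(K_j(x,y)-4q_j(x))_+}{q(x)}.
\]
Lemma \ref{lem:dir}(b) gives $\E z_2\le2\lambda\Theta/T$. By \eqref{eq:glue} we have $|z_1|\le\lambda+4\lambda\Theta\,q_j(x)/q(x)$. Since $q\ge w_jq_j$, this gives $\E z_1^2\le2\lambda^2+32\lambda^2\Theta^2/w_j$.

Now use $\psi(z_1+z_2)\le4\eta z_1^2+2|z_2|$ and average over $y\sim p$. By the last claim of Lemma \ref{lem:ew}, in every round
\[
\E_t\gamma_t\le8\eta\lambda^2+128\,\eta\lambda^2J\Theta^2+\frac{4\lambda\Theta}T+4\lambda^2\Theta.
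\]
Since $\eta\lambda=\lambda_0$ and $\Theta\le CnL^4$,
\[
\frac\Gamma\lambda\le C\big(\lambda_0n^2L^9T+nL^4+nL^4\lambda T\big)\le C\big(n^{3/2}L^5\sqrt T+nL^4\lambda T\big).
\]
Finally $n\log T/(\eta\lambda)\le n^{3/2}L^5\sqrt T$, and Lemma \ref{lem:ew} gives the bound on $\Reg$.
\end{proof}

\section{Technical lemmas}

\begin{lemma}\label{lem:greedy}
Let $\nu$ assign positive weights to a finite set $S$. Let $H$ be a set function with $H(S)-H(A)\le D$ for all $A\subset S$. For every $\kappa>0$ there is $A\subset S$ such that $\nu(S\setminus A)\le D/\kappa$ and $H(A)-H(A\setminus\{y\})\le\kappa\nu_y$ for all $y\in A$.
\end{lemma}

\begin{proof}
Start from $A=S$. While some point violates the last inequality, delete the first such point in a fixed order. Each deletion lowers $H$ by more than $\kappa$ times the deleted weight, and the total decrease is at most $D$.
\end{proof}

\begin{lemma}\label{lem:dom}
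Let $X$ be an isotropic random vector in a convex body $\cK$, with $|X|\le R$. Let $Z$ be centered, with $|Z|\le1/(4R)$. Then $Z\in\cK$, and $\E f(Z)\le\E f(X)$ for every bounded convex function $f$ on $\cK$.
\end{lemma}

\begin{proof}
Put $r=1/(4R)$. For a unit vector $e$ we have $\E(e\cdot X)_+=\frac12\E|e\cdot X|\ge\frac1{2R}\E(e\cdot X)^2=2r$. In particular $2rB\subset\cK$. After subtracting an affine function we may assume that $f\ge f(0)=0$. Let $z$ maximize $f$ on $rB$; we may assume that $f(z)>0$. A subgradient $g$ at $z$ has $|g|\ge f(z)/r$. With $e=g/|g|$ we have $f(x)\ge|g|\,(e\cdot x-r)_+$. Therefore $\E f(X)\ge|g|r\ge f(z)\ge\E f(Z)$.
\end{proof}

\begin{lemma}\label{lem:amp}
Let $X$ be a random vector with a density, and suppose that $\tv(X,X+v)\le1/8$. Let $W$ be a sum of $k$ independent copies $X_1,\dots,X_k$ of $X$. Then for every Borel set $\Omega$,
\[
\P(W+v\in\Omega)\le4\,\P(W\in\Omega)+e^{-k/8}.
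\]
\end{lemma}

\begin{proof}
Let $g$ be the density of $X$, and put $\mathcal G=\{x:g(x)\le2g(x+v)\}$. Outside $\mathcal G$ we have $g(x)\le2(g(x)-g(x+v))$, so $\P(X\notin\mathcal G)\le1/4$. By Hoeffding's inequality, at least $k/2$ of the $X_i$ lie in $\mathcal G$, except with probability $e^{-k/8}$. Hence
\[
\P(W+v\in\Omega)\le e^{-k/8}+\frac2k\sum_{i=1}^k\P(W+v\in\Omega,\ X_i\in\mathcal G).
\]
In the $i$th term, attach the shift $v$ to $X_i$. Restricted to the event $X_i\in\mathcal G$, the law of $X_i+v$ has density at most $2g$. So each term of the sum is at most $2\,\P(W\in\Omega)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BJLR26} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BLS25} A. Bakhtiari, T. Lattimore and C. Szepesv\'ari. Thompson sampling for bandit convex optimisation. COLT, 2025.
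\bibitem{BEL} S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084, 2016.
\bibitem{DV04} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. System Sci., 2004.
\bibitem{EFM19} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA, 2019.
\bibitem{FT89} P. Feigin and R. Tweedie. Linear functionals and Markov chains associated with Dirichlet processes. Math. Proc. Cambridge Philos. Soc., 1989.
\bibitem{FKM05} A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{FHLM24} H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
\bibitem{HZ26} L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
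\bibitem{HPGS16} X. Hu, Prashanth L. A., A. Gy\"orgy and C. Szepesv\'ari. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS, 2016.
\bibitem{KV83} V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab., 1983.
\bibitem{Kle04} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
\bibitem{KSU08} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
\bibitem{Lat20} T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. Math. Stat. Learn., 2020.
\bibitem{Lat24} T. Lattimore. Bandit convex optimisation. arXiv:2402.06535.
\bibitem{LG21} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. COLT, 2021.
\bibitem{RH26} N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
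\bibitem{Set94} J. Sethuraman. A constructive definition of Dirichlet priors. Statist. Sinica, 1994.
\end{thebibliography}

\bigskip\hrule\medskip
\noindent\textbf{Algorithm 1.} The plain strategy with Dirichlet cores.
\medskip\hrule\medskip
\noindent Take $\lambda=L^{-4}(nT)^{-1/2}$ and let $p_1$ be uniform on $\cK$. For $t=1,\dots,T$:
\begin{enumerate}
\item Map $p_t$ to the net $\cN$ by $\pi$.
\item Peel off pieces with Lemma \ref{lem:dir} until the remaining mass is at most $2\lambda\Theta$.
\item Use the kernel \eqref{eq:dir} on each piece and $y\mapsto(1-\rho)y+\rho U$ on the remainder. Glue them by \eqref{eq:glue} and compose with $\pi$ to obtain $K_t$.
\item Play $x_t\sim K_tp_t$ and observe $\ell_t(x_t)$.
\item Set $p_{t+1}(y)\propto p_t(y)\exp\big(-\ell_t(x_t)K_t(x_t,y)/K_tp_t(x_t)\big)$.
\end{enumerate}
\hrule

\end{document}
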